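# Direction control of bilinear systems. Domination is the only generic obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear systems in $\mathbb R^n$, $n\ge3$, with any number of inputs and a compact convex control set with non-empty interior. For each index $j$, the systems which have neither a dominated splitting of index $j$ nor a transition matrix with a complex pair of eigenvalues in the places $j,j+1$ form a closed set of measure zero. Hence almost every system is controllable on the sphere of directions if and only if it has no dominated splitting. For semialgebraic control sets the exceptional sets are Lipschitz hypersurfaces, outside a proper algebraic subset described by the rank condition and by eigenvectors.

## Introduction and Statement of Results

Fix $n\ge3$, $d\ge1$ and a compact convex set $U\subset\mathbb R^d$ with non-empty interior. A bilinear system
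$$\dot x=A(u)x,\qquad A(u)=A_0+u^1A_1+\dots+u^dA_d,\qquad x\in\mathbb R^n,\ u\in U,\tag{1}$$
is identified with the point $\mathbf A=(A_0,\dots,A_d)$ of $\mathbb R^{(d+1)n^2}$. Controls are measurable. When $U$ is a simplex, (1) is the convexified form of switching among $d+1$ matrices. The direction $q=x/|x|$ obeys a control system on $S^{n-1}$. We call $\mathbf A$ **direction controllable** if this system can steer every direction to every other one.

A **product** of duration $T$ is the value $X(T)$ of a solution of $\dot X=A(u(t))X$, $X(0)=I$. Write $\sigma_1\ge\dots\ge\sigma_n$ for singular values, and order eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $1\le j<n$.

The system is **$j$-dominated**, $\mathbf A\in\mathcal D_j$, if there are $C,\gamma>0$ such that $\sigma_{j+1}/\sigma_j\le Ce^{-\gamma T}$ for all products of duration $T$ and all $T$. This is equivalent to the existence of a dominated splitting of index $j$ [BG], and it prevents direction controllability.

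A matrix is **$j$-elliptic** if $\lambda_j,\lambda_{j+1}$ are non-real and conjugate, and none of the other $n-2$ eigenvalues has their modulus. We write $\mathbf A\in\mathcal E_j$ if some product is $j$-elliptic.

The sets $\mathcal D_j$ and $\mathcal E_j$ are open and disjoint. We call the complement $\mathcal W_j$ of their union the **$j$-th wall**.

Which systems are direction controllable? For single-input planar systems with the rank condition, the criterion is that some $A(u)$ has non-real eigenvalues; see [BGRS]. For $n=3$, Choque and Marenitch [CM] gave sufficient conditions for systems in general position, in terms of complex eigenvalues and of incidences between cells on the sphere. They use openness of the set of velocities, which requires $d\ge n-1$. We do not assume it.

In all dimensions, the theory of semigroups with interior points [ST], [CCSV] shows that non-controllability comes from an invariant cone in some exterior power. This invariance need not be strict, so it does not give domination. On the other side, by Selgrade's theorem [S], absence of domination means that any two lines can be joined by trajectories with arbitrarily small jumps. Colonius and Kliemann [CK] remove the jumps, apart from exceptional sizes of the control range, under their inner pair condition. That is a hypothesis on trajectories, and it is hard to verify.

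We show that the jumps can be removed for almost all matrices, with no hypothesis on trajectories. Our generality conditions GC1–GC4 are the rank condition and three conditions on eigenvectors of linear combinations of $A_0,\dots,A_d$. Each fails only on a proper algebraic subset. GC4 concerns semialgebraic $U$, such as intervals, polytopes and balls.

- **Theorem A.** Every wall has measure zero. For semialgebraic $U$, near each of its points satisfying GC1–GC4, the wall $\mathcal W_j$ is a Lipschitz hypersurface with $\mathcal D_j$ on one side and $\mathcal E_j$ on the other.
- **Theorem B.** On an open set of systems of full measure, direction controllability is equivalent to the absence of domination, and the chain control sets in $\mathbb{RP}^{n-1}$ are closures of control sets.
- **Theorem C.** Let $U$ be semialgebraic. On any compact set of systems satisfying GC1–GC4, the incidence graph of a covering of the sphere by cells of small diameter $\delta$ decides direction controllability, except on a set of measure $O(\delta)$.

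We do not describe the walls inside the algebraic exceptional set, and we do not treat unbounded controls.

The model for Theorem A is Avila's theorem that a finite subset of $SL(2,\mathbb R)$ which is not uniformly hyperbolic can be perturbed to have an elliptic product; see [ABY]. Dichotomies between dominated and elliptic sets in higher dimensions are raised in a footnote of [BG]. A dichotomy is known when the factors of a long product may be perturbed separately [BDP]. Here only $d+1$ constant matrices may be perturbed, and we know of no earlier proof that $\mathcal D_j\cup\mathcal E_j$ is even dense for all $n,d,j$.

There are two main steps. The first concerns singular trajectories. For $C^\infty$-generic vector fields they are non-degenerate [BK], [CJT]; see [BG2] for a related result in discrete time. These transversality theorems do not apply to the finite-dimensional family (1). We show instead that a closed algebraic relation which holds along a trajectory for a positive time must hold at some complex eigenvector (Lemma 4). The proof adapts Bott's vanishing argument [Bo].

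The second step replaces jumps of size $\delta$ by a perturbation of the matrices, which has size $O(\delta)$ under GC1–GC4 (Lemmas 7 and 8). With one input, singular trajectories may be rigid [BH], and enlarging $U$ does not help near them. We therefore also move the drift in the direction $-[A_1,[A_1,A_0]]$.

## 1. Bilinear systems in $\mathbb R^n$. Complex eigenvalues

A translation of $U$ amounts to an invertible linear change of $\mathbf A$, so we assume $0\in\operatorname{int}U$. Put
$$A_v=\sum_{a=0}^d v^aA_a,\qquad \mathbf A^\epsilon=\bigl(A_0,(1+\epsilon)A_1,\dots,(1+\epsilon)A_d\bigr).$$
The system $\mathbf A^\epsilon$ is (1) with the control set $(1+\epsilon)U$. We identify a linear subspace with its image in $\mathbb{RP}^{n-1}$.

The set $\Sigma$ of products of duration 1 is compact and depends continuously on $\mathbf A$. Theorem B of [BG], applied to $\Sigma$, gives the following criterion.

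*The system is $j$-dominated if and only if some set $\Omega\subset\mathbb{RP}^{n-1}$ contains a $j$-plane, is disjoint from an $(n-j)$-plane, and satisfies $\overline{\Sigma\Omega}\subset\operatorname{int}\Omega$.*

Thus $\mathcal D_j$ is open. Clearly $\mathcal E_j$ is open. They are disjoint, because $\sigma_{j+1}/\sigma_j$ does not decay exponentially along the powers of a $j$-elliptic matrix.

A **$\delta$-chain** is a sequence $q_0,\dots,q_N$ on the sphere, $N\ge1$, in which $q_{i+1}$ is within $\delta$ of a point reached from $q_i$ in some time $T\in[1,2]$. A system $\mathbf K$ **$\delta$-absorbs** a system $\mathbf B$ if, for every $\delta$-chain of $\mathbf B$, some trajectory of $\mathbf K$ goes from $q_0$ to $q_N$. It suffices to check this for $N=1$. We say that $\mathbf K$ **absorbs** $\mathbf B$ if this holds for some $\delta>0$.

Our first condition is the rank condition.

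**GC1. The traceless parts of $A_0,\dots,A_d$ generate the Lie algebra $\mathfrak{sl}(n,\mathbb R)$.**

Let $S\subset SL(n,\mathbb R)$ be the semigroup of products, rescaled by positive numbers to determinant 1. Its interior $S^\circ$ is a two-sided ideal of $S$. Under GC1 the identity lies in the closure of $S^\circ$, by Krener's theorem [K].

The next two lemmas show that, under GC1, the direction controllable systems are those in $\bigcap_j\mathcal E_j$. This equivalence is essentially contained in the theory of [ST]. We give direct proofs.

**Lemma 1.** *Let $\mathbf A$ satisfy GC1 and $\mathbf A\notin\mathcal E_j$. Then $\mathbf A$ is not direction controllable, and every system absorbed by $\mathbf A$ is $j$-dominated.*

*Proof.* First, $|\lambda_j(g)|>|\lambda_{j+1}(g)|$ for every $g\in S^\circ$. Otherwise, perturb the arguments of the eigenvalues to rational multiples of $\pi$, keeping their moduli, and take a power. This gives an element of $S^\circ$ with positive eigenvalues and $\lambda_j=\lambda_{j+1}$. Triangularize it with ordered diagonal. Slightly increase the entries before place $j$ and decrease those after place $j+1$. Then perturb the remaining $2\times2$ diagonal block so that it has non-real eigenvalues. After rescaling we obtain a $j$-elliptic element of $S^\circ$, a contradiction.

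So $\mu(g)=\lambda_1\cdots\lambda_j$ is a simple eigenvalue of $\Lambda^jg$ of strictly largest modulus. It is real, non-zero and continuous on $S^\circ$. If $g_t$ is a path of products from $I$ to $g$, then $g_tg$ joins $g$ to $g^2$ in $S^\circ$. Hence $\mu(g)>0$.

Fix $g\in S^\circ$. Let $\xi^+$ and $\xi^-$ be its invariant subspaces for the first $j$ and the last $n-j$ eigenvalues. Let $\Delta(h)$ be the leading $j\times j$ minor of $h$ in a basis adapted to $\xi^+\oplus\xi^-$. For $h\in S$ the operators $\mu(g)^{-N}\Lambda^j(hg^N)$ converge to an operator of rank one with trace $\Delta(h)$. Since $\mu(hg^N)>0$, we get $\Delta\ge0$ on $S$.

The non-zero polynomial $\Delta$ is affine in each entry, hence harmonic. By the minimum principle it is positive on the open set $\mathbb R_{>0}S^\circ$. Therefore $\Delta(h)=\Delta(hg)/\mu(g)>0$ for all $h\in S$. This means that $h\xi^+\cap\xi^-=0$.

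Thus $\Omega=\bigcup_{h\in S}h\xi^+\subset\mathbb{RP}^{n-1}$ is invariant under $\mathbf A$, contains $\xi^+$ and misses $\xi^-$. This proves the first claim. If $\mathbf A$ $\delta$-absorbs $\mathbf B$, and $\Sigma$ is the set of products of $\mathbf B$ of duration 1, then $\Omega$ contains the $\delta$-neighborhood of $\Sigma\Omega$. The criterion above gives $\mathbf B\in\mathcal D_j$. ∎

**Lemma 2.** *Let $\mathbf A$ satisfy GC1 and belong to every $\mathcal E_j$. Then it is direction controllable. Piecewise constant controls with values in a set $U_0\subset U$ suffice whenever the convex hull of $U_0$ is dense in $U$.*

*Proof.* Let $S_0\subset S$ be the semigroup given by these controls. It is dense in $S$ by the relaxation theorem, and Krener's theorem applies to it. So $S_0^\circ$ is dense in $S$. For each $j$ it therefore contains a $j$-elliptic matrix whose rotation angle is an irrational multiple of $\pi$.

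Let $\Omega$ be the image of a point of $\mathbb{RP}^{n-1}$ under $S_0^\circ$. It is open and $S_0$-invariant. Moreover, $g\overline\Omega\subset\Omega$ for $g\in S_0^\circ$. Indeed, if $y'\in\Omega$ is close to $y$, then $gy=g'y'$ for some $g'$ close to $g$.

The set $\Omega$ contains a 1-plane. Suppose it contains a $j$-plane, $j<n$, and hence an open set of $j$-planes. Take a $j$-elliptic $g\in S_0^\circ$ as above. Let $\xi$ be its invariant subspace for $\lambda_1,\dots,\lambda_{j-1}$, and let $\xi'$ be its invariant plane for $\lambda_j,\lambda_{j+1}$.

The eigenvalues of $\Lambda^jg$ of largest modulus belong to the plane $\Lambda^{j-1}\xi\wedge\xi'$. Some $j$-plane in $\Omega$ has a non-zero component there. Its iterates accumulate on $\xi\oplus l$ for every line $l\subset\xi'$. So $\xi\oplus\xi'\subset\overline\Omega$, and applying $g$ gives $\xi\oplus\xi'\subset\Omega$. By induction $\Omega=\mathbb{RP}^{n-1}$.

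It remains to pass to the sphere (compare [BV]). The image $\Omega'$ of a direction under $S_0^\circ$ is open, and $\Omega'\cup(-\Omega')=S^{n-1}$. By connectedness, $\Omega'\cap(-\Omega')$ is non-empty. It is invariant and symmetric, so by the projective case it is the whole sphere. ∎

In particular, $U_0$ may be the interior of $U$, or the finite set of vertices if $U$ is a polytope.

## 2. Generality conditions

A **critical triple of rank $r$** consists of non-zero vectors $v\in\mathbb C^{d+1}$, $x\in\mathbb C^n$ and an $r$-dimensional space $\Pi$ of complex row vectors such that
$$A_vx\in\mathbb Cx,\qquad \Pi A_v\subset\Pi,\qquad \Pi x=\Pi A_0x=\dots=\Pi A_dx=0.\tag{2}$$
For $r=1$ this is a relation between a right and a left eigenvector of $A_v$. Put
$$R=[A_1,[A_1,A_0]]\quad\text{if }d=1,\qquad\qquad R=[A_1,A_2]\quad\text{if }d\ge2.$$

**GC2. There is no critical triple of rank 2.**

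**GC3. Every critical triple of rank 1 has $\Pi Rx\ne0$.**

Conditions GC1–GC3 do not involve $U$, and they hold for $\mathbf A^\epsilon$ exactly when they hold for $\mathbf A$.

If $U$ is semialgebraic, its boundary has dimension less than $d$. We then fix a non-zero homogeneous polynomial $P(v)$ with $P(1,u)=0$ on $\partial U$. The last condition is used only in this case.

**GC4. Every critical triple of rank 1 has $P(v)\ne0$.**

**Lemma 3.** *Each of GC1–GC4 fails on a proper algebraic subset of the space of systems.*

*Proof.* The failure of GC1 is the vanishing of a family of determinants. GC1 holds if $A_0$ is diagonal with all differences of its diagonal entries distinct and $A_1$ has no zero entry.

For the other conditions we work with complex systems. Let $\mathcal F_r$ be the flag manifold of pairs $([x],\Pi)$ with $\dim\Pi=r$ and $\Pi x=0$. Let $\mathcal I_r$ be the set of all $(\mathbf A,[v],[x],\Pi)$ satisfying (2).

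For a fixed point of $\mathbb{CP}^d\times\mathcal F_r$, conditions (2) are linear in $\mathbf A$. To count them, change the basis of $\mathbb C^{d+1}$ so that $v=(1,0,\dots,0)$. Then $A_0$ must preserve the flag, which gives $\dim\mathcal F_r$ conditions and implies $\Pi A_0x=0$. Each other matrix must satisfy $r$ conditions. So $\mathcal I_r$ is a vector bundle over $\mathbb{CP}^d\times\mathcal F_r$. It is irreducible, and
$$\dim\mathcal I_r=(d+1)n^2-(r-1)d.$$
Since the base is projective, the projection to the space of systems takes closed algebraic sets to closed algebraic sets. By dimension, the image of $\mathcal I_2$ is proper, and so is the image of every proper closed subset of $\mathcal I_1$.

The equation $P(v)=0$ defines a proper subset of $\mathcal I_1$. So does $\Pi Rx=0$. To see this, take $v=(1,0,\dots,0)$, $x=e_1$, $\Pi=\mathbb Ce_n^\top$, and write $e_{ik}$ for the matrix units. If $d=1$, take $A_0=e_{22}$ and $A_1=e_{n2}+e_{21}$. If $d\ge2$, take $A_1=e_{n2}$, $A_2=e_{21}$ and the other matrices zero. Then (2) holds, and $e_n^\top Re_1$ equals $-2$ or $1$ respectively.

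Finally, a proper complex algebraic subset meets the real systems in a proper real algebraic subset. ∎

## 3. Singular trajectories. Reduction to eigenvectors

The next lemma transfers conditions on eigenvectors to arbitrary measurable controls.

**Lemma 4.** *Let $L_0,\dots,L_d$ be complex $N\times N$ matrices, and let $Y\subset\mathbb{CP}^{N-1}\times\mathbb{CP}^d$ be a closed algebraic set. Let $z(t)\ne0$ solve $\dot z=L_{v(t)}z$, where $v(t)\ne0$ is bounded and measurable. Suppose $([z(t)],[v(t)])\in Y$ for all $t$ in a set $J$ of positive measure. Then $Y$ contains a point $([z],[v])$ with $L_vz\in\mathbb Cz$.*

*Proof.* Among the closed algebraic sets $V\subset\mathbb{CP}^{N-1}$ for which $J_V=\{t\in J:[z(t)]\in V\}$ has positive measure, choose a minimal one. It is irreducible. Let $m=\dim V$, and let the homogeneous polynomials $F_i$ generate its ideal.

The derivative of $F_i(z(t))$ vanishes at almost every point where this function vanishes. Hence the closed algebraic set
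$$Y'=\{([z],[v])\in Y:\ [z]\in V,\ \ dF_i(z)L_vz=0\text{ for all }i\}$$
contains $([z(t)],[v(t)])$ for almost all $t\in J_V$. Its projection to $V$ is closed, so it equals $V$ by minimality.

Choose an irreducible closed subvariety $\widetilde V\subset Y'$ of dimension $m$ which projects onto $V$, namely the closure of a closed point of the generic fibre. At points of $\widetilde V$ the vector $L_vz$ is tangent to the cone over $V$. If $m=0$, this is the assertion.

Let $m\ge1$, and suppose that $z$ and $L_vz$ are independent everywhere on $\widetilde V$. Then they are independent on an open neighborhood $\mathcal O$ of $\widetilde V$. Let $z^\perp$ be the component of $z$ orthogonal to $L_vz$. On the preimage of $\mathcal O$ in $(\mathbb C^N\setminus0)\times\mathbb{CP}^d$ consider the smooth $(1,0)$-forms
$$\alpha_0=\frac{\langle dz,z\rangle}{|z|^2},\qquad \alpha=\frac{\langle dz,z^\perp\rangle}{|z^\perp|^2}=\sum_i a_i\,dz_i.$$
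Both are invariant under scaling of $z$ and take the value 1 on the radial vector $z$. So $\beta=\alpha-\alpha_0$ descends to $\mathcal O$. The form $\omega=\bar\partial\alpha_0$ descends to a non-zero constant multiple of the Fubini–Study form of $\mathbb{CP}^{N-1}$. Put
$$\Theta=\omega+\bar\partial\beta=\sum_i\bar\partial a_i\wedge dz_i.$$

By construction $\sum a_i(L_vz)_i=0$. For a local holomorphic representative of $[v]$, the vector $L_vz$ is holomorphic. Therefore $\sum(L_vz)_i\,\bar\partial a_i=0$. Thus $\Theta$ has zero contraction with every $(1,0)$-vector whose $z$-component is $L_vz$.

At a generic point, $\widetilde V\to V$ is a local biholomorphism of manifolds. So $\widetilde V$ has a non-zero tangent vector of this kind there. It follows that the top-degree form $\Theta^m$ vanishes on $\widetilde V$.

On the other hand,
$$\Theta^m-\omega^m=\bar\partial\tau,\qquad \tau=\beta\wedge\sum_{i=0}^{m-1}\Theta^i\wedge\omega^{m-1-i}.$$
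The form $\tau$ has type $(m,m-1)$, so $\bar\partial\tau=d\tau$ on $\widetilde V$. Exact smooth forms have zero integral over a compact analytic variety, singular or not [GH, Chapter 0]. Hence $\int_{\widetilde V}\omega^m=0$. But this integral is a non-zero multiple of $\deg(\widetilde V\to V)\cdot\deg V$, a contradiction. ∎

Let $v(t)=T(1,u(t))$ for $0\le t\le1$, where $T>0$ and $u(t)\in U$. Let $x(t)\ne0$ solve $\dot x=A_{v(t)}x$. A **singular covector** of this trajectory is a non-zero row solution of $\dot p=-pA_{v(t)}$ such that
$$p(t)x(t)=0,\qquad p(t)A_ax(t)=0\quad\text{for all }a\text{ and }t.\tag{3}$$
For such a covector put $\kappa(t)=p(t)Rx(t)$.

**Lemma 5.** *Suppose a trajectory has a singular covector $p$.*

1. *Under GC2, $p$ is unique up to a factor.*
2. *Under GC3, $\kappa(t)\ne0$ for almost all $t$.*
3. *Under GC4, $u(t)\in\operatorname{int}U$ for almost all $t$.*

*Proof.* The tensor $z=x\otimes p$ satisfies $\dot z=L_{v(t)}z$, where $L_a(x\otimes p)=A_ax\otimes p-x\otimes pA_a$. Let $Y$ consist of the complex pairs $([x\otimes p],[v])$ satisfying (3) and one more equation, either $pRx=0$ or $P(v)=0$.

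If claim 2 or claim 3 fails, Lemma 4 gives a point of the corresponding $Y$ with $L_vz\in\mathbb Cz$. Then $e^{tA_v}x\otimes pe^{-tA_v}$ stays proportional to $x\otimes p$, so $x$ and $p$ are eigenvectors of $A_v$. This is a critical triple forbidden by GC3 or GC4 respectively.

If $p,p'$ are independent singular covectors, the same argument with $z=x\otimes(p\wedge p')$ gives a critical triple of rank 2. ∎

## 4. Chains. Absorption of jumps

For $v\in L^\infty([0,1],\mathbb R^{d+1})$, let $E_{\mathbf A}(q,v)$ be the direction at time 1 of the solution of $\dot x=A_{v(t)}x$, $x(0)=q$. Allowing $v^0$ to vary corresponds to a change of time.

Fix $q$ and $\bar v=T(1,u(t))$ as in Section 3. Let $X(t)$ be the fundamental matrix for $\bar v$, and put
$$x(t)=X(t)q,\qquad G_a(t)=X(t)^{-1}A_aX(t),\qquad G_h(t)=\sum_a h^a(t)G_a(t).$$
For the control $\bar v+h$, the solution at time 1 is
$$X(1)\Bigl(I+\int_0^1G_h(t)\,dt+\iint_{s<t}G_h(t)G_h(s)\,ds\,dt\Bigr)q+O(\|h\|_\infty^3).\tag{4}$$

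Near the direction of $x(1)$ we use the coordinates $y^i=p_ix/\rho x$. Here the rows $p_1,\dots,p_{n-1}$ form a basis of the annihilator of $x(1)$, and $\rho$ is a row with $\rho x(1)=1$. Let $\Phi(h)$ be $E_{\mathbf A}(q,\bar v+h)$ in these coordinates, and let $D=d\Phi(0)$.

By (4), the non-zero covectors annihilating the image of $D$ are the values $p(1)$ of singular covectors. When there is one, we take $p_{n-1}=p(1)$. Then
$$\Phi^{n-1}(h)=Q(h)+O(\|h\|_\infty^3),\qquad Q(h)=\iint_{s<t}p(0)G_h(t)G_h(s)q\,ds\,dt.\tag{5}$$
Both $D$ and $Q$ are continuous in $L^2$.

The following lemma is a form of the classical Goh and generalized Legendre conditions [AS, Chapter 20]. We include the proof because the sign matters.

**Lemma 6.** *Let $p$ be a singular covector with $\kappa(t_0)\neq0$ for some $t_0\in(0,1)$. If $d\ge2$, then $Q$ takes both signs on $\ker D$. If $d=1$, it takes the sign of $\kappa(t_0)$ there.*

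*Proof.* For $h\in\ker D$, the vector $\bigl(\int G_h\bigr)q$ is a multiple of $q$. So $p(0)\bigl(\int G_h\bigr)^2q=0$, and
$$Q(h)=\frac12\iint_{s<t}p(0)[G_h(t),G_h(s)]q\,ds\,dt.$$
We use variations supported in $[t_0,t_0+\tau]$, with $\tau$ small.

Let $d\ge2$. Take $h^1+ih^2=\phi((t-t_0)/\tau)$ and the other components zero, where $\phi(t)=\sum_{l=1}^nc_le^{\pm2\pi ilt}$ and $\sum|c_l|^2=1$. The $G_a$ are Lipschitz, so the last expression for $Q$ equals
$$\mp\frac{\tau^2}2\,\kappa(t_0)\sum_l\frac{|c_l|^2}{2\pi l}+O(\tau^3).$$

Let $d=1$. Now $\dot G_1=TX^{-1}[A_1,A_0]X$ is Lipschitz. Hence, on our interval,
$$p(0)[G_1(t),G_1(s)]q=T\kappa(t_0)(s-t)+O(\tau^2).$$
Take $h^0=0$ and $h^1=\phi'((t-t_0)/\tau)$, where $\phi$ is a unit vector in a fixed $n$-dimensional space of smooth functions supported in $(0,1)$. Integration by parts gives the value
$$\frac{T\tau^3}2\,\kappa(t_0)\int_0^1\phi^2+O(\tau^4).$$

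In both cases the errors are uniform. Since $D$ has rank at most $n-1$, for each $\tau$ each of these families meets $\ker D$. ∎

Put $\mathbf Z=(-R,0)$ if $d=1$, and $\mathbf Z=0$ if $d\ge2$.

**Lemma 7.** *Let $\mathbf A$ satisfy GC2 and GC3, and let $\epsilon\ge0$. If $\epsilon=0$, assume also GC4. Then there is $c>0$ such that $(\mathbf B')^{\epsilon+\eta/c}$ $c\eta$-absorbs $\mathbf B$ whenever*
$$0<\eta<c,\qquad\|\mathbf B-\mathbf A\|<c,\qquad\|\mathbf B'-\mathbf B-\eta\mathbf Z\|\le c\eta.\tag{6}$$

*Proof.* Suppose that $c=1/k$ fails for every $k$. Then we have $\eta_k\to0$, $\mathbf B_k\to\mathbf A$ and $\mathbf B_k'=\mathbf B_k+\eta_k\mathbf Z+o(\eta_k)$. We also have points $q_k,y_k$ and controls $v_k=T_k(1,u_k)$, with $T_k\in[1,2]$ and $u_k(t)\in U$, such that:

- the distance from $y_k$ to $E_{\mathbf B_k}(q_k,v_k)$ is $o(\eta_k)$;
- the system $(\mathbf B_k')^{\epsilon+k\eta_k}$ cannot steer $q_k$ to $y_k$.

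Pass to a subsequence along which $q_k\to q$ and $v_k\to\bar v=T(1,u)$ in the weak* topology. By convexity $u(t)\in U$. In the coordinates above put
$$\Phi_k(v)=E_{\mathbf B'_k}(q_k,v)-y_k.$$

Let $\nu$ be the Minkowski functional of $U$, and let $\ell(v)=\nu(v^1,\dots,v^d)-v^0$. This function is convex and Lipschitz, and $\ell(v_k)\le0$, $\ell(\bar v)\le0$. A change of time shows that
$$\Phi_k(v)\ne0\quad\text{if}\quad v^0\ge\tfrac12\ \text{ and }\ \ell(v)\le\tfrac12(\epsilon+k\eta_k)\ \text{ almost everywhere}.\tag{7}$$

We use the following standard fact. If the systems converge and the controls converge weak*, then the fundamental matrices converge uniformly. The derivatives of $E$ with respect to the control and to the system are integrals against kernels built from these matrices. So they converge too, even along variations that converge only weak*. This justifies the $C^1$ limits below. Note also that $\Phi_k(v_k)=O(\eta_k)$.

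*First case: $D$ is onto.* Choose an $(n-1)$-dimensional space $W$ on which $D$ is invertible. The maps $w\mapsto\Phi_k(v_k+w)$ converge to $\Phi$ in $C^1$ near $0\in W$. By the inverse function theorem they have zeros $w_k=O(\eta_k)$. Then $\ell(v_k+w_k)\le O(\eta_k)$, which contradicts (7) for large $k$.

*Second case: $D$ is not onto.* By Lemma 5, $D$ has corank one and $\kappa\ne0$ almost everywhere. Also $\ell(\bar v)<\epsilon/2$ almost everywhere. This is automatic for $\epsilon>0$, and follows from Lemma 5 for $\epsilon=0$.

Let $\mathcal H$ be the space of bounded variations which vanish outside $\{t:\ell(\bar v(t))\le\epsilon/2-r\}$ for some $r>0$. It is dense in $L^2$. On each finite-dimensional subspace of $\mathcal H$,
$$\ell(\bar v+h)\le\epsilon/2\quad\text{for all small }h.\tag{8}$$
Choose $W\subset\mathcal H$ of dimension $n-2$ which $D$ maps onto the whole image of $D$. Truncating a variation and correcting it by an element of $W$ shows that $\mathcal H\cap\ker D$ is $L^2$-dense in $\ker D$.

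For large $k$ there is a unique small $w_k^0\in W$ for which the first $n-2$ coordinates of $\Phi_k(v_k+w_k^0)$ vanish, and $w_k^0=O(\eta_k)$. Let $b_k$ be the last coordinate. The last row of $D$ is zero, so $b_k=\Phi_k^{n-1}(v_k)+o(\eta_k)$. When $d=1$, variation of constants in the direction $\mathbf Z$ gives
$$b_k=-\eta_kT\int_0^1\kappa(t)\,dt+o(\eta_k).\tag{9}$$

We claim that *if $h\in\mathcal H\cap\ker D$ and $Q(h)\ne0$, then $b_k$ has the sign of $Q(h)$ for all large $k$.*

Fix a small $s>0$, and consider the maps
$$(\theta,w)\mapsto\Phi_k\bigl((1-\theta)v_k+\theta(\bar v+sh)+w\bigr),\qquad 0\le\theta\le1,\quad w\in W\text{ small}.$$
They converge in $C^1$ to $\Phi(\theta sh+w)$. By the implicit function theorem, their first $n-2$ coordinates vanish along a curve $w_k(\theta)$ with $w_k(0)=w_k^0$.

These curves converge in $C^1$ to $w_\infty(\theta s)$, where $w_\infty(\sigma)$ solves the same equations for $\Phi(\sigma h+w)$. Since $Dh=0$, we have $w_\infty(0)=w_\infty'(0)=0$. So, for $s$ small and then $k$ large,
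$$w_k(\theta)=w_k^0+\theta\widetilde w_k(\theta),\qquad\|\widetilde w_k(\theta)\|_\infty\le s.$$
The controls along the curve are therefore
$$(1-\theta)v_k+\theta\bigl(\bar v+sh+\widetilde w_k(\theta)\bigr)+w_k^0.$$
By (8) and convexity they satisfy $\ell\le\epsilon/2+O(\eta_k)$, and their zeroth component is at least $1/2$.

By (7), the last coordinate of $\Phi_k$ has no zero along the curve. At $\theta=0$ it equals $b_k$. At $\theta=1$ it tends to
$$\Phi^{n-1}(sh+w_\infty(s))=s^2Q(h)+O(s^3).$$
The claim follows.

Consequently $Q$ does not take both signs on $\ker D$. For $d\ge2$ this contradicts Lemma 6. For $d=1$, Lemma 6 shows that $\kappa$ has one sign almost everywhere, and that $b_k$ eventually has the same sign. This contradicts (9). ∎

**Lemma 8.** *Let $\mathbf A$ satisfy GC2 and GC3.*

1. *For each $\epsilon>0$ there is $c>0$ such that $(\mathbf B')^\epsilon$ absorbs $\mathbf B$ whenever (6) holds.*
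2. *$\mathbf A$ is a limit of systems which absorb it, and a limit of systems which it absorbs.*
3. *If GC4 also holds, there are $\mathbf Y$ and $c>0$ such that $\mathbf K$ $c\eta$-absorbs $\mathbf B$ whenever*
$$0<\eta<c,\qquad\|\mathbf B-\mathbf A\|<c,\qquad\|\mathbf K-\mathbf B-\eta\mathbf Y\|\le c\eta.\tag{10}$$

*Proof.* 1. Let $c_0$ be given by Lemma 7 for $\epsilon/2$, and take $c=\min(c_0,c_0\epsilon/2)$.

2. By part 1, $(\mathbf A+\eta\mathbf Z)^\epsilon$ absorbs $\mathbf A$ for small $\eta$. Next, define $\mathbf A'$ by $(\mathbf A')^\epsilon=\mathbf A$, and let $\mathbf Z'$ be the corresponding direction. Part 1 for $\mathbf A'$ shows that $\mathbf A$ absorbs $\mathbf A'-\eta\mathbf Z'$ for small $\eta$. Now let $\epsilon$ and $\eta$ tend to zero.

3. Let $c_0$ be given by Lemma 7 for $\epsilon=0$. Put $\mathbf Y=\mathbf Z+c_0^{-1}(0,A_1,\dots,A_d)$. Given (10), define $\mathbf B'$ by $(\mathbf B')^{\eta/c_0}=\mathbf K$. Then
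$$\mathbf B'-\mathbf B-\eta\mathbf Z=(\mathbf K-\mathbf B-\eta\mathbf Y)-\frac\eta{c_0}\,(0,B_1'-A_1,\dots,B_d'-A_d).$$
If $c$ is small enough, this has norm at most $c_0\eta$, and Lemma 7 applies. ∎

## 5. Walls. Controllability of general systems

We use Lemma 1 in the following form:
$$\text{if }\mathbf K\text{ satisfies GC1 and absorbs }\mathbf B,\text{ then }\mathbf K\in\mathcal E_j\text{ or }\mathbf B\in\mathcal D_j.\tag{11}$$
In particular, $\mathbf K$ and $\mathbf B$ cannot both lie on $\mathcal W_j$.

**Theorem A.** *Let $n\ge3$, $d\ge1$ and $1\le j<n$. Let $U$ be compact and convex with non-empty interior.*

1. *The wall $\mathcal W_j$ is closed and has Lebesgue measure zero.*
2. *Every point of $\mathcal W_j$ satisfying GC1–GC3 lies on the boundary of both $\mathcal D_j$ and $\mathcal E_j$.*
3. *Let $U$ be semialgebraic. Near each of its points satisfying GC1–GC4, the wall is the graph of a Lipschitz function in suitable linear coordinates. The set $\mathcal E_j$ lies above the graph and $\mathcal D_j$ lies below it.*

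*Proof.* 1. The wall is closed because $\mathcal D_j$ and $\mathcal E_j$ are open. Suppose it has positive measure. The linear maps $\mathbf A\mapsto\mathbf A^\epsilon$ tend to the identity as $\epsilon\to0$. So for some $\epsilon>0$ the set
$$\mathcal N=\{\mathbf A\in\mathcal W_j:\ \mathbf A^\epsilon\in\mathcal W_j,\ \ \mathbf A\text{ satisfies GC1–GC3}\}$$
has positive measure; here we use Lemma 3.

Let $\mathbf A\in\mathcal N$ be a density point, and take $c$ from part 1 of Lemma 8. For small $\eta$, the ball of radius $c\eta$ about $\mathbf A+\eta\mathbf Z$ contains some $\mathbf B'\in\mathcal N$. Then $(\mathbf B')^\epsilon$ absorbs $\mathbf A$, and both lie on the wall. This contradicts (11).

2. This follows from part 2 of Lemma 8 and (11), since GC1 is an open condition.

3. Let $\mathbf A$ be such a point, and take $\mathbf Y$ and $c$ from part 3 of Lemma 8. Work in a small neighborhood of $\mathbf A$ where GC1 holds. By (11), for a small $\eta_0>0$,
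$$\mathbf A+\eta_0\mathbf Y\in\mathcal E_j,\qquad\mathbf A-\eta_0\mathbf Y\in\mathcal D_j.$$
In particular $\mathbf Y\ne0$.

Write nearby systems as $\mathbf A+\mathbf H+s\mathbf Y$, with $\mathbf H$ in a hyperplane complementary to $\mathbf Y$. For small $\mathbf H$, the segment $|s|\le\eta_0$ starts in $\mathcal D_j$ and ends in $\mathcal E_j$. So it meets the wall.

Let $(\mathbf H,s)$ and $(\mathbf H',s')$ be points of the wall on such segments, with $s'>s$. By (11), the second does not absorb the first. By (10), this forces
$$\|\mathbf H'-\mathbf H\|>c(s'-s).$$
Hence each segment meets the wall exactly once, at a height which is a $c^{-1}$-Lipschitz function of $\mathbf H$. By connectedness, the part above this point lies in $\mathcal E_j$ and the part below lies in $\mathcal D_j$. ∎

For the last part of the next theorem we recall some facts from [CK, Chapters 3, 5 and 7]. A control set is a maximal set of approximate controllability. Chain control sets are defined in the same way, using chains with arbitrarily small jumps and long steps. They are closed and pairwise disjoint.

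Under GC1 there are at most $n$ control sets with non-empty interior in $\mathbb{RP}^{n-1}$, and each lies in a chain control set. Let $\mathbb R^n=\bigoplus_i\mathcal V_i(u)$ be the finest dominated splitting over the shift on the weak* compact space of controls. By Selgrade's theorem, the chain control sets in $\mathbb{RP}^{n-1}$ are the sets $F_i=\bigcup_u\mathcal V_i(u)$.

**Theorem B.** *Let $n,d,U$ be as in Theorem A, and let $\mathbf A$ satisfy GC1–GC3.*

1. *If $\mathbf A$ is not $j$-dominated for any $j$, it is a limit of direction controllable systems. If it is not direction controllable, it is a limit of dominated systems.*

*Suppose in addition that $\mathbf A$ lies on no wall. Such systems form an open set of full measure, and they have two further properties.*

2. *$\mathbf A$ is direction controllable if and only if it is not $j$-dominated for any $j$.*
3. *Every chain control set in $\mathbb{RP}^{n-1}$ is the closure of a control set with non-empty interior.*

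*Proof.* 1. Use part 2 of Lemma 8. If $\mathbf A$ lies in no $\mathcal D_j$, the nearby systems which absorb it lie in every $\mathcal E_j$, by (11). They are direction controllable by Lemma 2. If $\mathbf A$ is not direction controllable, then $\mathbf A\notin\mathcal E_j$ for some $j$, and the systems it absorbs are $j$-dominated.

2. Openness and full measure follow from Lemma 3 and Theorem A. By Lemmas 1 and 2, direction controllability means $\mathbf A\in\bigcap_j\mathcal E_j$. Off the walls this is the same as $\mathbf A\notin\bigcup_j\mathcal D_j$.

3. Off the walls the indices of domination are locally constant. Dominated splittings of given indices depend continuously on the system. So the sets $F_i$ vary continuously near $\mathbf A$ in the Hausdorff metric.

Take systems $\mathbf B_k\to\mathbf A$ such that $\mathbf A$ $\delta_k$-absorbs $\mathbf B_k$, with $\delta_k>0$. Any two points of $F_i(\mathbf B_k)$ are joined by a $\delta_k/2$-chain of $\mathbf B_k$ in $\mathbb{RP}^{n-1}$, since long steps can be cut into steps of duration in $[1,2]$. So any two points of a small neighborhood of $F_i(\mathbf B_k)$ are joined by a $\delta_k$-chain, and hence by a trajectory of $\mathbf A$.

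Thus $F_i(\mathbf B_k)$ lies in a control set $\Gamma$ of $\mathbf A$ with non-empty interior. The same $\Gamma$ occurs for infinitely many $k$, so $F_i(\mathbf A)\subset\overline\Gamma$. Since $\overline\Gamma$ lies in a single chain control set, equality holds. ∎

## 6. Cell decompositions. Incidence relations

Cover the sphere by finitely many non-empty cells of diameter at most $\delta$. Draw an arrow from one cell to another if some trajectory of duration between 1 and 2 starts in the first and ends in the second. This is a version of the symbolic image [O]. Call the graph **strongly connected** if every cell is joined to every cell by a directed path of positive length.

A path in this graph need not come from a trajectory. The linear estimate in Lemma 8 bounds the resulting error.

**Theorem C.** *Let $n,d,U$ be as in Theorem A, with $U$ semialgebraic. Let $\mathcal K$ be a compact set of systems satisfying GC1–GC4. There are $C,\delta_0>0$ with the following property for every covering as above with $\delta<\delta_0$.*

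*A system $\mathbf A\in\mathcal K$ at distance greater than $C\delta$ from all the walls is direction controllable if and only if its graph is strongly connected. The remaining systems of $\mathcal K$ form a set of measure $O(\delta)$.*

*Proof.* If $\mathbf A$ is direction controllable, any two points are joined by a trajectory of duration at least 1. Cutting it into pieces of duration in $[1,2]$ gives a path in the graph.

Conversely, let the graph be strongly connected. The maps of the sphere given by controls of duration at most 2 are uniformly Lipschitz over $\mathcal K$. So any two directions are joined by an $L\delta$-chain, where $L$ depends only on $\mathcal K$.

By part 3 of Lemma 8 and compactness, there are $c,C_1>0$ with the following property. For $0<\eta<c$, every $\mathbf A\in\mathcal K$ is $c\eta$-absorbed by a system $\mathbf K$ which satisfies GC1 and $\|\mathbf K-\mathbf A\|\le C_1\eta$.

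Take $\eta=L\delta/c$ and $C=C_1L/c$. Then $\mathbf K$ is direction controllable, so it lies in every $\mathcal E_j$. The segment from $\mathbf A$ to $\mathbf K$ meets no wall. Hence $\mathbf A$ also lies in every $\mathcal E_j$, and Lemma 2 applies.

Finally, by Theorem A, the walls near $\mathcal K$ are covered by finitely many Lipschitz graphs over bounded domains. Their $C\delta$-neighborhood has measure $O(\delta)$. ∎
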